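# Minimax Rates for Simulating Decision-Related Quantities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a simulator trained on $n$ independent, bounded returns of $d$ assets can reproduce the law of the moving-average mean and covariance on which a portfolio rule acts. With no regularity assumption, the minimax Wasserstein error at look-ahead $K$ is the error for the raw returns divided by $\min\{K,\log n\}^{1-1/d}$. For two assets and long look-ahead, this removes the Ajtai–Komlós–Tusnády logarithm for every return distribution. For $d\ge3$, long look-ahead and smoothing parameter $\zeta$, the error is of order $n^{-1/2}$ whenever the singular part of the return distribution has mass below $\zeta^{d/2-1}$, and this threshold is sharp. These rates are attained by resampling, whereas the overlapped blocks used for training can have error of order $n^{-2/(d(d+3))}$. The main tool is a matching theorem in which the sampling error is controlled by mutual information.

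## 1 Introduction

The user of a time-series simulator often cares about statistics computed from the generated paths. The decision-aware time-series conditional GAN (DAT-CGAN) of Sun, Deng, Chen and Parkes [SDCP20] is built around this observation. It imposes Wasserstein losses on such *decision-related quantities*, using overlapped blocks of the observed series as targets. In its portfolio application, decisions are functions of exponentially weighted moving averages of returns and of their outer products.

The generalization theory in [SDCP20] uses the neural network distance, because the Wasserstein distance suffers from the curse of dimensionality. Decision-related quantities appear to make this worse: four assets already give a 14-dimensional pair of estimated mean and covariance. However, the generator draws fresh noise at each step, and so it can combine observations that never occurred in one block. We ask how far it can improve on its own training targets, and what the best possible accuracy is.

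**Our Contributions.** We find the minimax Wasserstein rate for the law of the moving averages, up to constants, for every dimension, sample size and look-ahead, over all bounded return distributions (Theorem 4.3). We then locate the threshold at which the parametric rate is lost, and the minimax exponent beyond it (Theorems 4.4 and 4.5). The distribution-free bound extends to stationary laws of bi-Lipschitz contracting recursions (Theorem 4.6). We also give a condition under which exact minimization of the DAT-CGAN loss attains these rates.

Two facts explain the distribution-free rate. First, a stationary moving average carries a bounded amount of information about its latest observation, at every resolution and for every return law. Second, a smooth channel with little mutual information shrinks the Wasserstein error of an empirical measure. In the plane, the mutual information replaces the logarithm in the optimal matching theorem.

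**Related Work.** Wasserstein rates for empirical measures are classical [Dud69, AKT84, FG15], and minimax rates are studied in [SP18, NWB22]. For contracting Markov chains, which include moving averages, [Klo20, Rie22] show that the empirical measure of a trajectory attains, up to logarithms, the rate for independent samples in the state space. Kloeckner [Klo22] also studies the Wasserstein stability of stationary laws of iterated function systems. A Lipschitz stability estimate transfers the raw-data rate to the moving average. Our upper bounds improve on both approaches, and we show that they are optimal.

The closest statistical work shows that convolution permits root-$n$ density estimation, for functions of several observations [Fre94, GM07] and for linear processes [SW07]. Those results assume regularity of densities. Theorem 4.4 is a Wasserstein counterpart, and its mechanism is theirs. Root-$n$ Wasserstein convergence after a fixed Gaussian smoothing is proved in [GGNP20]. In our other results the smoothing distribution is unknown and may be singular. To our knowledge, these rates and the threshold are new.

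Our proofs use three known ideas: monotonicity of entropy increments [KV83], truncation of the information density from soft covering [HV93], and the Fourier approach to optimal matching [BL21].

## 2 Wasserstein Distance for Sampled Data

For a signed measure $\sigma$ of total mass zero, let
$$\|\sigma\|_W=\sup\Big\{\int h\,d\sigma:\ \mathrm{Lip}(h)\le1\Big\},$$
and let $\|\sigma\|_1$ be its total variation. The Wasserstein distance is $W(\mu,\nu)=\|\mu-\nu\|_W$. We use the following standard facts.

**(W1)** Convolution with a probability measure does not increase $\|\cdot\|_W$. An $L$-Lipschitz pushforward multiplies it by at most $L$, and dilation by $t>0$ multiplies it by exactly $t$.

**(W2)** If $\sigma$ is supported in a ball of radius $R$, then $\|\sigma\|_W\le R\|\sigma\|_1$. If $u_s$ is the uniform density on the ball of radius $s$ about the origin, then $\|\sigma-\sigma*u_s\|_W\le s\|\sigma\|_1$.

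**(W3)** Put
$$e_1(n)=n^{-1/2},\qquad e_2(n)=\sqrt{\log n/n},\qquad e_d(n)=n^{-1/d}\quad(d\ge3).$$
If $\hat\mu$ is the empirical measure of $n\ge2$ independent draws from a law $\mu$ on $[0,1]^d$, then $\mathbb EW(\hat\mu,\mu)\le C_d\,e_d(n)$. For uniform $\mu$, the reverse inequality holds with another positive constant [AKT84; BL21, Sections 5 and 7].

## 3 Resampling Simulators for Decision-Related Quantities

The DAT-CGAN generator outputs $r'_{t+k|t}=G_\eta(z_{t,t+k},x_t)$ with independent, identically distributed seeds. Given the conditioning information $x_t$, its returns are therefore i.i.d. We study the case in which this model is correct, with a single market regime. The data $r_1,\dots,r_n$ are independent with an unknown law $\mu$, rescaled to lie on $[0,1]^d$. Their empirical measure is $\hat\mu$.

**Decision state.** Fix $\zeta\in(0,1)$ and $q\in\{1,2\}$. Let $\Phi(x)\in\mathbb R^D$ list the monomials in $x$ of degrees $1$ to $q$. Thus $D=d$ for $q=1$, and $D=d(d+3)/2$ for $q=2$. For independent $X_i\sim\mu$ and $K\in\{0,1,\dots,\infty\}$, define
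$$S_K=\sum_{0\le i<K}\zeta^i\,\Phi(X_i),\qquad \rho_K(\mu)=\text{the law of }S_K .$$
Started from a known value $s$, the moving averages after $K$ steps have the law of $\zeta^Ks+(1-\zeta)S_K$. The case $q=1$ describes the estimated mean, and $q=2$ describes the estimated mean and covariance together. Coupling the sums term by term gives
$$W(\rho_K(\mu),\rho_K(\nu))\le C\,W(\mu,\nu),\qquad W(\rho_K(\mu),\rho_L(\mu))\le C\zeta^{\min\{K,L\}}.\tag{1}$$

**Two simulators.** The *block simulator* evaluates the state on each overlapped block of $K$ consecutive observations, so its law has at most $n$ atoms. The *resampling simulator* draws each return independently from $\hat\mu$, as in the ordinary bootstrap. Its state has law $\rho_K(\hat\mu)$.

**Risk.** For a class $\mathcal P$ of return laws, let
$$\mathcal R(n,K;\mathcal P)=\inf_{\hat\rho}\sup_{\mu\in\mathcal P}\mathbb EW(\hat\rho,\rho_K(\mu)),\qquad
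\mathcal R^{\rm res}(n,K;\mathcal P)=\sup_{\mu\in\mathcal P}\mathbb EW(\rho_K(\hat\mu),\rho_K(\mu)).$$
The infimum is over all probability measures computed from the data, so it covers every architecture and training method. Clearly $\mathcal R\le\mathcal R^{\rm res}$.

## 4 Theoretical Results

By (1) and (W3), resampling has error at most $Ce_d(n)$. This is the accuracy available for raw returns.

*Question: can the law of the decision state be learned faster than the law of the returns that produce it, and if so, how much faster?*

**Assumptions and conventions.** Throughout, $n\ge3$, logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information. The positive constants $c,C$, and those implicit in $\asymp$, may depend on $d,D,\zeta$ and the other fixed parameters of a statement. They do not depend on $n$, $K$ or $\mu$. All proofs are in the Appendix.

We first bound what the state reveals about its latest observation. Let $Z=\sum_{i\ge0}\zeta^iU_i$, where the $U_i$ are independent and uniform on $[0,1]^D$. Adding $\varepsilon Z$ amounts to observing the state at resolution $\varepsilon$.

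**Lemma 4.1 (Information in a moving average).** *Let $X\sim\mu$, $S_k$ and $Z$ be independent. For all $0\le k\le\infty$ and $0<\varepsilon\le1$,*
$$I\big(X;\ \Phi(X)+\zeta S_k+\varepsilon Z\big)\le D\log\frac1\zeta+\frac{C+D\log(1/\varepsilon)}{k+1}.$$

The next result turns an information bound into a Wasserstein bound.

**Theorem 4.2 (Matching through a channel).** *Let $X\sim\mu$ and let $V$ be an independent random element. Let $Y=\Psi(X,V)\in\mathbb R^D$, where $\Psi$ is measurable and each $\Psi(\cdot,v)$ is $C^2$ on $(-1,2)^d$, with derivatives of orders $0,1,2$ bounded by $b$. Write $\nu P$ for the law of the output when the input has law $\nu$. Then*
$$\mathbb EW(\hat\mu P,\mu P)\le C\,e_d(n)\,\min\Big\{1,\frac{1+I(X;Y)}{\log n}\Big\}^{1-1/d},$$
*where $C$ depends only on $d,D,b$.*

For $d=2$, the right side is at most $C\sqrt{(1+I(X;Y))/n}$. These two results give the upper bound in our main theorem.

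**Theorem 4.3 (Distribution-free rate).** *Let $\mathcal P_{\rm all}$ be the class of all laws on $[0,1]^d$. For every $d\ge1$ and $1\le K\le\infty$,*
$$\mathcal R(n,K;\mathcal P_{\rm all})\asymp\mathcal R^{\rm res}(n,K;\mathcal P_{\rm all})\asymp\frac{e_d(n)}{\min\{K,\log n\}^{1-1/d}}.$$

The rate is the same for $q=1$ and $q=2$, so the extra dimensions of the covariance affect only the constants. For $K\ge\log n$, the rate is $n^{-1/2}$ when $d\le2$, and $n^{-1/d}(\log n)^{-1+1/d}$ when $d\ge3$.

The hardest laws in Theorem 4.3 put most of their mass at one point. Laws with a density are much easier. Let $\mathcal P(a,B)$ consist of the laws
$$\mu=(1-a)\mu_0+a\mu_1$$
on $[0,1]^d$, where $\mu_0$ has a density bounded by $B$ and $\mu_1$ is arbitrary. We take $B\ge B_0=2\cdot8^d/v_d$, where $v_d$ is the volume of the unit ball. Put $m=1$ if $q=1$, and $m=2D+1$ if $q=2$.

**Theorem 4.4 (Bounded densities).** *For $K\ge K_0=m+\lceil D/2\rceil$,*
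$$\mathcal R(n,K;\mathcal P(0,B))\asymp\mathcal R^{\rm res}(n,K;\mathcal P(0,B))\asymp n^{-1/2}.$$
*In contrast, for every $\mu\in\mathcal P(0,B)$ and $K\ge m$, every law with at most $n$ atoms is at distance at least $cn^{-1/D}$ from $\rho_K(\mu)$. This includes the block simulator.*

The next theorem determines how large an arbitrary component the parametric rate can tolerate.

**Theorem 4.5 (Threshold for the parametric rate).** *Let $d\ge3$, $0<a<1$, $\kappa=\log a/\log\zeta$ and $K\ge\log n/(2\log(1/\zeta))$. Write $\mathcal R$ and $\mathcal R^{\rm res}$ for the risks over $\mathcal P(a,B)$.*

*(a) If $a<\zeta^{d/2-1}$, then $\mathcal R\asymp\mathcal R^{\rm res}\asymp n^{-1/2}$.*

*(b) If $a\ge\zeta^{d/2-1}$, then for every $\eta>0$,*
$$c\,n^{-(1+\kappa)/d}\le\mathcal R\le\mathcal R^{\rm res}\le C_\eta\,n^{-(1+\kappa)/d+\eta}.$$
*When $q=1$ and $a>\zeta^{d/2-1}$, one may take $\eta=0$.*

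Suppose that the singular part of $\mu$ has mass below $\zeta^{d/2-1}$. Truncating the density of the remaining part shows that $\mu\in\mathcal P(a,B)$ for some $a<\zeta^{d/2-1}$ and some $B$. Part (a) thus gives the rate $n^{-1/2}$ for every such law, including every absolutely continuous law, with a constant depending on the law.

Finally, the distribution-free gain does not require a linear update.

**Theorem 4.6 (Nonlinear recursions).** *Let $\mathcal S\subset\mathbb R^D$ be compact, with $D$ arbitrary. Let $F:\mathcal S\times(-1,2)^d\to\mathbb R^D$ be continuous and map $\mathcal S\times[0,1]^d$ into $\mathcal S$. Suppose that each $F(s,\cdot)$ satisfies the smoothness condition of Theorem 4.2, and that for some $0<\alpha\le\zeta<1$,*
$$\alpha|s-s'|\le|F(s,x)-F(s',x)|\le\zeta|s-s'|\qquad(s,s'\in\mathcal S,\ x\in[0,1]^d).$$
*Let $\pi(\mu)$ be the stationary law of $s_{t+1}=F(s_t,X_{t+1})$ with independent $X_t\sim\mu$. Then*
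$$\sup_\mu\mathbb EW(\pi(\hat\mu),\pi(\mu))\le C\,e_d(n)\,(\log n)^{-1+1/d}.$$

This covers dependent series with a known update and observed innovations, such as vector autoregressions whose matrix is an invertible contraction. Theorem 4.3 with $K=\infty$ shows that the bound cannot be improved in general. For $d\ge2$, the lower Lipschitz bound cannot be dropped, since $F(s,x)=x$ gives the case $K=1$ of that theorem.

## 5 Resampling for Portfolio Choice

Take $q=2$ and finite $K$. Assume that the initial state consists of the first two moments of some law on the return cube. The state then determines an estimated mean $\hat u$ and a positive semidefinite estimated covariance $\hat\Sigma$. For shrinkage $\tau\in(0,1)$ and risk preference $\phi>0$, the precision matrix and mean-variance weights are
$$\hat H=\big((1-\tau)\hat\Sigma+\tau\,\mathrm{Id}\big)^{-1},\qquad
w=\frac{\hat H}{2\phi}\Big(\hat u-\frac{\mathbf 1^\top\hat H\hat u-2\phi}{\mathbf 1^\top\hat H\mathbf 1}\,\mathbf 1\Big).$$
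A further return $r$ gives the portfolio return $w^\top r$ and the utility $w^\top r-\phi(w^\top r)^2$.

Let $P_{j,k}(\nu)$ be the law of the $j$th of these quantities at step $k$ when returns have law $\nu$. Let $\hat P_{j,k}$ be its empirical law over overlapped blocks. We let the blocks wrap around the sample, so that the empirical return law at every step is $\hat\mu$. The empirical multi-Wasserstein loss of [SDCP20] becomes
$$\hat{\mathcal L}(\nu)=\sum_k\omega_kW(\hat\mu,\nu)+\sum_{j,k}\lambda_{j,k}W\big(\hat P_{j,k},P_{j,k}(\nu)\big).$$

**Corollary 5.1.** *The upper bounds for resampling in Theorems 4.3–4.5 hold for the joint law of $(\hat u,\hat\Sigma,\hat H,w)$ at step $K$, and for each of the ensuing portfolio return and utility.*

*Moreover, there is a constant $\Lambda$ with the following property. If $\gamma=\sum_k\omega_k-\Lambda\sum_{j,k}\lambda_{j,k}>0$, then $\hat\mu$ is the unique minimizer of $\hat{\mathcal L}$ over $\mathcal P_{\rm all}$. A generator whose loss is within $\varepsilon$ of the minimum satisfies the same bounds with an additional term $C\varepsilon/\gamma$.*

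Under this condition, the trained simulator can be polynomially more accurate than its targets $\hat P_{j,k}$. The improvement comes from recombining observations, since the decision losses do not move the minimizer.

The experiments in [SDCP20] use $d=4$ and $\zeta=0.74$. For these values, the threshold in Theorem 4.5 is a singular mass of $0.74$. For bounded densities, the estimated mean is simulated at rate $n^{-1/2}$ from $K=3$ onward, while the blocks have error at least $cn^{-1/4}$. For mean and covariance together, the comparison is $n^{-1/2}$ against $n^{-1/14}$ once $K\ge36$. We have not optimized this last value of $K$.

## 6 Conclusion

For two or more assets, the law of a long moving average is easier to learn than the law of its inputs, even when it lives in a larger space. We determined the worst-case gain, and the amount of singular mass at which the parametric rate is lost. The results assume independent returns or observed independent innovations. Corollary 5.1 concerns exact Wasserstein losses and does not analyze gradient training with neural discriminators. The factors of order $n^{o(1)}$ in Theorem 4.5(b) remain open for $q=2$ and at the threshold itself.

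## References

[AKT84] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

[BL21] S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 31, 2021. arXiv:1909.06193.

[CCW99] A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the AMS*, 12, 1999.

[Dud69] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40, 1969.

[FG15] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162, 2015.

[Fre94] E. W. Frees. Estimating densities of functions of observations. *Journal of the American Statistical Association*, 89, 1994.

[GGNP20] Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 66, 2020.

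[GM07] E. Giné and D. M. Mason. On local U-statistic processes and the estimation of densities of functions of several sample variables. *Annals of Statistics*, 35, 2007.

[HV93] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39, 1993.

[Klo20] B. Kloeckner. Empirical measures: regularity is a counter-curse to dimensionality. *ESAIM: Probability and Statistics*, 24, 2020.

[Klo22] B. Kloeckner. Optimal transportation and stationary measures for iterated function systems. *Mathematical Proceedings of the Cambridge Philosophical Society*, 2022. arXiv:1909.01655.

[KV83] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11, 1983.

[NWB22] J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*, 50, 2022.

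[Rie22] A. Riekert. Convergence rates for empirical measures of Markov chains in dual and Wasserstein distances. arXiv:2101.06936, version of 2022.

[SDCP20] H. Sun, Z. Deng, H. Chen and D. C. Parkes. Decision-aware conditional GANs for time series data. arXiv:2009.12682, 2020.

[SP18] S. Singh and B. Póczos. Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855, 2018.

[SW07] A. Schick and W. Wefelmeyer. Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. *Annals of Statistics*, 35:815–843, 2007.

## A Omitted Proofs

### A.1 Proof of Lemma 4.1

Write $\mathrm{Ent}$ for differential entropy. Let $I_k$ be the information in the statement, and put $H_k=\mathrm{Ent}(S_k+\varepsilon Z)$. All entropies below are finite, since the variables have bounded densities and bounded supports.

The variable $Z$ has the law of $\zeta Z+U$, with $U$ independent and uniform on $[0,1]^D$. Adding an independent variable does not decrease entropy, so
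$$\mathrm{Ent}(\zeta S_k+\varepsilon Z)\ge\mathrm{Ent}\big(\zeta(S_k+\varepsilon Z)\big)=H_k+D\log\zeta .$$
Since $\Phi(X)+\zeta S_k$ has the law of $S_{k+1}$,
$$I_k=H_{k+1}-\mathrm{Ent}(\zeta S_k+\varepsilon Z)\le H_{k+1}-H_k+D\log(1/\zeta).$$
Increasing $k$ adds independent noise to the output. Hence $I_k$ is nonincreasing on $\{0,1,\dots,\infty\}$, and for finite $k$,
$$(k+1)I_k\le\sum_{j=0}^kI_j\le H_{k+1}-H_0+(k+1)D\log(1/\zeta).$$
The supports are uniformly bounded, so $H_{k+1}\le C$. Also $H_0\ge\mathrm{Ent}(\varepsilon U)=D\log\varepsilon$. This proves the bound for finite $k$. The case $k=\infty$ follows from $I_\infty\le I_k$. ∎

### A.2 Proof of Theorem 4.2

Conditioning on $V$ and applying (W1) and (W3) gives the bound $Ce_d(n)$. We may therefore assume that $d\ge2$ and $I=I(X;Y)<\infty$. Write $\mathbb Gf=\int f\,d(\hat\mu-\mu)$, and let $\mathbb E_V$ denote integration over $V$ alone. Then
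$$W(\hat\mu P,\mu P)=\sup_h\ \mathbb G\big[x\mapsto\mathbb E_Vh(\Psi(x,V))\big].$$
Here $h$ ranges over 1-Lipschitz functions with $h(0)=0$, so $|h(\Psi(x,v))|\le C$.

Let $Q=\mu P$. Since $I<\infty$, the pair $(X,Y)$ has a density $p(x,y)$ with respect to $\mu\otimes Q$, which we take to be finite everywhere. The inequality $t\log t\ge-1$ gives
$$\mathbb E\log_+p(X,Y)\le I+1.\tag{2}$$
If $A\subset\{p\le T\}$, then
$$\mathbb E\sup_{|u|\le1}\Big|\mathbb G\Big[x\mapsto\int u(y)(p1_A)(x,y)\,Q(dy)\Big]\Big|
\le\int\mathbb E\big|\mathbb G[(p1_A)(\cdot,y)]\big|\,Q(dy)\le\sqrt{T/n}.\tag{3}$$
The last step uses Cauchy–Schwarz and $\iint p^21_A\,d\mu\,dQ\le T$.

**The case $d\ge3$.** For a Borel set $E$ with $\mu(E)=t$, we claim that
$$\mathbb E\sup_{|g|\le1,\ \mathrm{Lip}(g)\le1}|\mathbb G(g1_E)|\le C\,t^{1-1/d}n^{-1/d}.\tag{4}$$
If $nt<1$, the trivial bound $2t$ suffices.

Otherwise, let $g_l$ be constant on each dyadic cell of side $2^{-l}$, equal there to the value of $g$ at the center, and put $g_{-1}=0$. Both $|g_l-g_{l-1}|$ and $|g-g_l|$ are at most $C2^{-l}$. For a cell $R$, we have $\mathbb E|\mathbb G1_{E\cap R}|\le\sqrt{\mu(E\cap R)/n}$. Summing over cells by Cauchy–Schwarz bounds the left side of (4) by
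$$C\sum_{l=0}^L2^{-l}\sqrt{2^{ld}t/n}+C2^{-L}t .$$
Choosing $2^{Ld}\le nt<2^{(L+1)d}$ proves (4).

Now split the pairs $(x,y)$ according to whether $p(x,y)\le n^{1/6}$. By (3), the first part contributes at most $Cn^{-5/12}$. For the second part, put $E_v=\{x:p(x,\Psi(x,v))>n^{1/6}\}$. By (2) and Markov's inequality,
$$\mathbb E_V\mu(E_V)\le6(1+I)/\log n .$$
Move the supremum inside $\mathbb E_V$, apply (4) for each $v$, and use Jensen's inequality. The second part contributes at most
$$Cn^{-1/d}\big((1+I)/\log n\big)^{1-1/d}.$$
This also dominates the first part, because $5/12>1/3\ge1/d$.

**The case $d=2$.** We smooth $h$ at a scale that depends on $p(x,y)$. Put $\varepsilon_j=\exp(-2^j)$, and let $j(x,y)$ be the least $j\ge0$ with $p(x,y)\le1/\varepsilon_j$. Then $2^{j(x,y)}\le1+2\log_+p(x,y)$. Let $h_j$ be the convolution of $h$ with a standard mollifier of radius $\varepsilon_j$, so that
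$$|h-h_j|\le\varepsilon_j,\qquad|\nabla h_j|\le1,\qquad|\nabla^2h_j|\le C/\varepsilon_j .$$
Apply (3) on each level set of $j(x,y)$. This shows that replacing $h(y)$ by $h_{j(x,y)}(y)$ costs at most
$$\sum_j\varepsilon_j(\varepsilon_jn)^{-1/2}\le Cn^{-1/2}.$$

For the remaining term, move the supremum inside $\mathbb E_V$ and fix $v$. Put
$$E_j=\{x:j(x,\Psi(x,v))=j\},\qquad M(v)=\sum_j2^j\mu(E_j).$$
By (2), $\mathbb E_VM(V)\le3+2I$. By Jensen's inequality, it suffices to prove
$$\mathbb E\sup_h\Big|\sum_j\mathbb G\big(1_{E_j}\,h_j\circ\Psi(\cdot,v)\big)\Big|\le C\sqrt{M(v)/n}.\tag{5}$$
We may restrict the sum to $j\le J$ and bound it uniformly in $J$. Indeed, the omitted terms contribute at most $C\mu(\bigcup_{j>J}E_j)$, which tends to zero.

Multiply $\Psi(\cdot,v)$ by a fixed smooth cutoff that equals one on $[0,1]^2$ and has compact support in $(-1,2)^2$. Regard the result as a map $\psi$ on the torus $(\mathbb R/2\pi\mathbb Z)^2$. Let $\chi_\xi(x)=e^{i\xi\cdot x}$ for $\xi\in\mathbb Z^2$. The function $g=h\circ\psi$ is bounded and Lipschitz, so its Fourier coefficients satisfy
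$$\sum_\xi(1+|\xi|^2)|g_\xi|^2\le C .$$
Write $h_j\circ\psi=\Pi_jg+w_j$, where $\Pi_j$ retains the frequencies $|\xi|\le1/\varepsilon_j$.

*The projections.* Let $F_\xi$ be the union of the sets $E_j$ with $j\le J$ and $|\xi|\le1/\varepsilon_j$. Then
$$\sum_j\mathbb G(1_{E_j}\Pi_jg)=\sum_\xi g_\xi\,\mathbb G(\chi_\xi1_{F_\xi}).$$
By Cauchy–Schwarz, the expected supremum of the modulus over $h$ is at most
$$C\Big(\frac1n\sum_\xi\frac{\mu(F_\xi)}{1+|\xi|^2}\Big)^{1/2}
=C\Big(\frac1n\sum_j\mu(E_j)\sum_{|\xi|\le1/\varepsilon_j}\frac1{1+|\xi|^2}\Big)^{1/2}\le C\sqrt{M(v)/n}.$$

*The remainders.* Both $h_j\circ\psi$ and $\Pi_jg$ are within $C\varepsilon_j$ of $g$ in $L^2$, and both have Laplacian of $L^2$ norm at most $C/\varepsilon_j$. Hence the Fourier coefficients of $w_j$ satisfy
$$\sum_\xi\varepsilon_j^{-2}\big(1+|\varepsilon_j\xi|^4\big)|w_{j,\xi}|^2\le C .$$
In dimension two, $\sum_\xi\varepsilon_j^2/(1+|\varepsilon_j\xi|^4)\le C$. The Fourier series of the continuous function $w_j$ therefore converges absolutely to $w_j$. The same Cauchy–Schwarz argument gives
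$$\mathbb E\sup_h|\mathbb G(1_{E_j}w_j)|\le C\sqrt{\mu(E_j)/n}.$$
Finally, $\sum_j\sqrt{\mu(E_j)}\le(\sum_j2^{-j})^{1/2}M(v)^{1/2}$. This proves (5). ∎

### A.3 Proof of Theorem 4.3

**Upper bound.** Let $\sigma=\Phi_\#(\hat\mu-\mu)$, and put
$$\Delta_k=\|\sigma*\mathrm{Law}(\zeta S_k)\|_W,$$
where $S_k$ is generated from the true law $\mu$. Replace $\mu$ by $\hat\mu$ in the terms of $S_K$ one at a time, in the order $i=0,1,\dots$. At step $i$, the earlier terms form a common convolution factor, and the later terms still have their true law. By (W1),
$$W(\rho_K(\hat\mu),\rho_K(\mu))\le\sum_{0\le i<K}\zeta^i\Delta_{K-1-i}.\tag{6}$$
For $K=\infty$ this follows by passing to the limit, with every subscript equal to $\infty$.

Adding $Z/n$ to $\zeta S_k$ changes $\Delta_k$ by at most $C/n$. Apply Theorem 4.2 with $\Psi(x,v)=\Phi(x)+v$ and $V=\zeta S_k+Z/n$. By Lemma 4.1,
$$\frac{1+I}{\log n}\le\frac{C}{\min\{k+1,\log n\}}.$$
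Absorbing the term $C/n$, we obtain
$$\mathbb E\Delta_k\le C\,e_d(n)\min\{k+1,\log n\}^{-1+1/d}.$$
For $0\le i<K$, we have $\min\{K,\log n\}\le(i+1)\min\{K-i,\log n\}$. Since $\sum_i(i+1)\zeta^i<\infty$, the upper bound follows from (6).

**Lower bound.** Projection onto the linear monomials is 1-Lipschitz. In every minimax lower bound, we may therefore take $q=1$.

First consider the two densities $1\pm cn^{-1/2}(2x_1-1)$ on the cube. For small $c$, their $n$-fold products have total variation distance at most $1/2$. The corresponding means of $S_K$ differ by at least $c'n^{-1/2}$. Le Cam's two-point bound gives
$$\mathcal R(n,K;\mathcal P)\ge cn^{-1/2}\tag{7}$$
for $\mathcal P_{\rm all}$ and for every class $\mathcal P(a,B)$. This settles $d=1$, and it allows us to assume that $n$ is large.

*Reduction to raw data.* Put
$$L=\min\Big\{K,\Big\lceil\frac{2\log n}{\log(1/\zeta)}\Big\rceil\Big\}.\tag{8}$$
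Then $L\asymp\min\{K,\log n\}$. By (1), replacing $\rho_K$ by $\rho_L$ changes the risk by at most $Cn^{-2}$.

Let $c_0=(1-\zeta)^2/8$ and $\beta=c_0/L$. For a law $\nu$ on the cube, define $\mu_\nu=(1-\beta)\delta_0+\beta\nu$. We claim that
$$W\big(\rho_L(\mu_\nu),\rho_L(\mu_{\nu'})\big)\ge\tfrac14(1-\zeta)\,\beta\,W(\nu,\nu').\tag{9}$$

To prove this, write $\theta=\nu-\nu'$ and let $T$ denote dilation by $\zeta$. Condition on the set of indices drawn from the second mixture component. The empty set contributes nothing to the difference of the two laws. The singletons contribute
$$\beta(1-\beta)^{L-1}\bar\theta,\qquad\bar\theta=\sum_{i<L}T^i\theta .$$
Since $\bar\theta-T\bar\theta=\theta-T^L\theta$, we have $2\|\bar\theta\|_W\ge(1-\zeta)\|\theta\|_W$. Also $(1-\beta)^{L-1}\ge1-c_0\ge7/8$.

A given index $i$ is selected together with some other index with probability at most $\beta c_0$. By (W1), the larger sets thus contribute a measure of norm at most
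$$\sum_i\zeta^i\beta c_0\|\theta\|_W\le\tfrac18(1-\zeta)\beta\|\theta\|_W .$$
As $7/16-1/8\ge1/4$, this proves (9).

*A prior with unobserved atoms.* Let $N=\lceil4n\beta\rceil$ and $\nu=N^{-1}\sum_{j=1}^N\delta_{z_j}$, where the $z_j$ are independent and uniform on the cube. Generate the data through independent labels. Label $0$ has probability $1-\beta$ and produces the origin. Label $j\ge1$ has probability $\beta/N$ and produces $z_j$. By Markov's inequality, with probability at least $1/2$, at least $N/2$ of the positive labels are unused.

Obtain $\nu'$ by independently redrawing the points with unused labels. The pairs $(\text{data},\nu)$ and $(\text{data},\nu')$ have the same law. For any estimator $\hat\rho$, the triangle inequality and (9) give
$$2\,\mathbb EW(\hat\rho,\rho_L(\mu_\nu))\ge c\beta\,\mathbb EW(\nu,\nu').$$
If $u$ labels are unused, then $\nu-\nu'$ is $u/N$ times the difference of two independent uniform empirical measures of size $u$. Jensen's inequality and (W3) therefore give $\mathbb EW(\nu,\nu')\ge ce_d(N)$.

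Since $\beta\ge c/\log n$, we have $N\asymp n\beta$ and $\log N\asymp\log n$. The risk is thus at least $c\beta^{1-1/d}e_d(n)-Cn^{-2}$, as required. ∎

### A.4 Proof of Theorem 4.4

**Lemma A.1.** *Let $X_1,\dots,X_m$ be independent with densities bounded by $B$ on $[0,1]^d$, and let $w_1,\dots,w_m\in[w,1]$ with $w>0$. Then $\sum_iw_i\Phi(X_i)$ has a density on $\mathbb R^D$ bounded by $CB^mw^{-D}$.*

*Proof.* The law of the sum is at most $B^m$ times its law for uniform $X_i$, so we may assume that the $X_i$ are uniform. The case $q=1$ is immediate.

For $q=2$, we use the polynomial van der Corput estimate [CCW99]. It states that a real polynomial $f(x)=\sum_{0<|\gamma|\le q}c_\gamma x^\gamma$ satisfies
$$\Big|\int_{[0,1]^d}e^{if(x)}\,dx\Big|\le C_{d,q}\Big(\sum_\gamma|c_\gamma|\Big)^{-1/q}.$$
The characteristic function of the sum is thus bounded by $C(1+w|\xi|)^{-m/2}$. Since $m/2>D$, Fourier inversion proves the lemma. ∎

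**Upper bound.** First let $K_0\le K<2K_0$. Put $\theta=\rho_K(\hat\mu)-\rho_K(\mu)$ and $s=n^{-1/2}$. By (W2) and boundedness of the support,
$$\|\theta\|_W\le2s+C\|\theta*u_s\|_2 .$$
Let $\varphi$ and $\varphi+\epsilon$ be the characteristic functions of $\Phi_\#\mu$ and $\Phi_\#\hat\mu$. The Fourier transform of $\theta$ is
$$\sum_{\emptyset\ne A\subset\{0,\dots,K-1\}}\ \prod_{i\in A}\epsilon(\zeta^i\xi)\prod_{i\notin A}\varphi(\zeta^i\xi).$$
Hoeffding's inequality gives $(\mathbb E|\epsilon(\xi)|^{2K})^{1/(2K)}\le Cn^{-1/2}$, uniformly in $\xi$. Write $\tilde u_s$ for the Fourier transform of $u_s$. By Plancherel's identity and the inequalities of Minkowski and Hölder,
$$\big(\mathbb E\|\theta*u_s\|_2^2\big)^{1/2}\le C\sum_{A\ne\emptyset}n^{-|A|/2}\Big\|\tilde u_s\prod_{i\notin A}\varphi(\zeta^i\,\cdot)\Big\|_2 .$$
If $K-|A|\ge m$, the last norm is at most $C$, by Lemma A.1 and Plancherel. Otherwise $|A|\ge D/2+1$, and the norm is at most $C\|u_s\|_2\le Cn^{D/4}$. Every term is therefore at most $Cn^{-1/2}$.

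For larger $K$, including $K=\infty$, split the indices into consecutive groups with sizes in $[K_0,2K_0)$. By (W1), a group starting at index $i$ contributes at most $C\zeta^in^{-1/2}$. These bounds are summable.

**Lower bounds.** The minimax lower bound is (7). For $K\ge m$, Lemma A.1 shows that $\rho_K(\mu)$ has a density bounded by $C$. For small $c$, any $n$ balls of radius $cn^{-1/D}$ carry at most half of its mass. A transport to their centers therefore costs at least $cn^{-1/D}/2$. ∎

### A.5 Proof of Theorem 4.5

**Upper bounds.** Since $\zeta^K\le n^{-1/2}$, equations (1) and (6) reduce the problem to bounding $\mathbb E\Delta_\infty$. Again let $\sigma=\Phi_\#(\hat\mu-\mu)$.

*Smoothing at one scale.* Call a deterministic probability density $f$ on $\mathbb R^D$ a *$t$-kernel* if $f\le Ct^{-D}$ and $f$ vanishes outside the ball of radius $Ct$ about the origin. For $t\le2$, the function $\sigma*f$ is supported in the $Ct$-neighborhood of $\Phi([0,1]^d)$, which has volume at most $Ct^{D-d}$. Also $\mathbb E\|\sigma*f\|_2^2\le\|f\|_2^2/n\le Ct^{-D}/n$. Hence
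$$\mathbb E\|\sigma*f\|_1\le Ct^{-d/2}n^{-1/2}.$$

For $t\le1$, put $f_0=f$ and $f_{l+1}=f_l*u_{2^lt}$, stopping at the index $l_*$ for which $2^{l_*}t\in[1,2)$. Each $f_l$ is a $2^lt$-kernel, with a constant independent of $l$. Telescoping and using (W2) gives
$$\|\sigma*f\|_W\le C\sum_{l\le l_*}2^lt\,\|\sigma*f_l\|_1 .$$
Since $d\ge3$, the bounds on the expected terms decrease geometrically. Together with (W1) and (W3), this yields
$$\mathbb E\|\sigma*f\|_W\le C\min\{n^{-1/d},\ t^{1-d/2}n^{-1/2}\}.\tag{10}$$

*The scale supplied by the moving average.* Write $\zeta S_\infty$ as $\sum_{i\ge1}\zeta^i\Phi(X_i)$. Mark each index independently with probability $1-a$. Draw $X_i$ from $\mu_0$ if $i$ is marked, and from $\mu_1$ otherwise.

Fix $0<\kappa'<\kappa$. Divide the indices into windows $\{j\ell+1,\dots,(j+1)\ell\}$ for $j\ge0$, and call a window *good* if it contains at least $m$ marks. For a sufficiently large fixed $\ell$, a window fails to be good with probability at most
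$$\binom{\ell}{m-1}a^{\ell-m+1}\le\zeta^{\kappa'\ell}.$$
Put $t_j=\zeta^{j\ell}$. The first good window has index $j$ with probability at most $t_j^{\kappa'}$.

Condition on the marks, which are independent of the data. By Lemma A.1, the sum of the first $m$ marked terms in the first good window has a $t_j$-kernel as its density. The other terms may be discarded by (W1). Convexity of the norm and (10) give
$$\mathbb E\Delta_\infty\le C\sum_{j\ge0}t_j^{\kappa'}\min\{n^{-1/d},\ t_j^{1-d/2}n^{-1/2}\}.$$

In part (a), $\kappa>d/2-1$. Choosing $\kappa'>d/2-1$ bounds the sum by $Cn^{-1/2}$.

In part (b), $\kappa'<\kappa\le d/2-1$. Splitting the sum at $t_j=n^{-1/d}$ gives two geometric series, each bounded by $Cn^{-(1+\kappa')/d}$. Take $\kappa'$ close to $\kappa$. If $q=1$ and $\kappa<d/2-1$, the same argument works with $\ell=m=1$ and $\kappa'=\kappa$, which gives $\eta=0$.

**Lower bounds.** Part (a) follows from (7). For part (b), we take $q=1$ and $n$ large, and we replace $K$ by the value $L$ in (8).

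*The prior.* Let $k$ be the least even positive integer with $k^d\ge4n$. Put $s=1/k$ and $N=k^d/2$. Divide the cube into $2N$ cells of side $s$, and list their centers in uniformly random order as $z_1,z_1',\dots,z_N,z_N'$.

Given this list, generate a draw from $\mu$ as follows. With probability $a$, choose label $0$ and output the origin. Otherwise choose a uniform label $j\in\{1,\dots,N\}$, and output a uniform point of the ball of radius $s/8$ about $z_j$. The second component has density $B_0$ on its support, so $\mu\in\mathcal P(a,B)$.

*The test function.* Let $\mathcal U$ be the set of positive labels unused by the data. Then $|\mathcal U|\ge N-n\ge N/2$. Define
$$g(y)=(s/2-|y|)_+,\qquad h(y)=\sum_{j\in\mathcal U}\big[g(y-z_j)-g(y-z_j')\big].$$
The translates of $g$ have supports with disjoint interiors, so $h$ is 1-Lipschitz. Exchanging $z_j$ and $z_j'$ for all $j\in\mathcal U$ preserves the prior and the data, and changes the sign of $h$. Hence $\mathbb E\int h\,d\hat\rho=0$ for every estimator.

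Let $S$ be a fresh draw from $\rho_L(\mu)$, with labels $J_0,\dots,J_{L-1}$. The set $\mathcal U$ is independent of $S$ and the list taken together. Therefore
$$\mathbb EW(\hat\rho,\rho_L(\mu))\ge\sum_{j=1}^N\mathbb P(j\in\mathcal U)\ \mathbb E\big[g(S-z_j)-g(S-z_j')\big].\tag{11}$$

Fix $j$. On the event that no $J_i$ equals $j$, the two terms in the expectation cancel by symmetry. The complementary event has probability at most $L/N$, and we bound the two terms on it separately.

*The negative term.* Given $z_1,\dots,z_N$, the fresh labels and $S$, the point $z_j'$ is uniform on the other $N$ centers. At most one of the corresponding translates of $g$ is nonzero at $S$. This term is thus at most $(L/N)\cdot s/(2N)$.

*The positive term.* Let $i_0\ge0$ be the least integer with $\sqrt d\,\zeta^{i_0+1}/(1-\zeta)\le s/8$. Then $\zeta^{i_0}\ge cs$. Suppose that $J_0=j$ and that $J_i=0$ for $1\le i\le\min\{i_0,L-1\}$. On this event $|S-z_j|\le s/4$, so $g(S-z_j)\ge s/4$. The event has probability at least $(1-a)a^{i_0}/N\ge cs^\kappa/N$.

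The expectation in (11) is therefore at least
$$\frac sN\Big(cs^\kappa-\frac L{2N}\Big).$$
Here $s\asymp n^{-1/d}$ and $\kappa\le d/2-1$, so $s^\kappa\ge cn^{-1/2}$, while $L/N\le C\log n/n$. For large $n$, the right side of (11) is at least $cs^{1+\kappa}\ge c'n^{-(1+\kappa)/d}$. This dominates the truncation error $Cn^{-2}$. ∎

### A.6 Proof of Theorem 4.6

Let $T_\nu\rho$ be the law of $F(S,X)$ for independent $S\sim\rho$ and $X\sim\nu$. The map $T_\nu$ contracts $W$ by the factor $\zeta$, so it has a unique fixed point $\pi(\nu)$. With $\pi=\pi(\mu)$, the triangle inequality gives
$$(1-\zeta)\,W(\pi(\hat\mu),\pi)\le W(T_{\hat\mu}\pi,T_\mu\pi).$$

Take independent $S\sim\pi$, $X\sim\mu$, and $U,U'$ uniform on $[0,1]^D$. Put $\varepsilon=1/n$ and
$$Y=F(S,X)+\varepsilon U,\qquad\tilde S=S+\varepsilon U'.$$
Adding $\varepsilon U$ changes the last distance by at most $C/n$. By Theorem 4.2 with $V=(S,U)$, it remains to show that $I(X;Y)\le C$.

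By stationarity, $Y$ and $\tilde S$ have the same law. Hence
$$\mathrm{Ent}(Y)=I(S;\tilde S\mid X)+D\log\varepsilon,\qquad\mathrm{Ent}(Y\mid X)=I(S;Y\mid X)+D\log\varepsilon .$$
Subtracting and applying the chain rule,
$$I(X;Y)\le I(S;\tilde S\mid X,Y)=\mathrm{Ent}(\tilde S\mid X,Y)-D\log\varepsilon .$$
Given $X$ and $Y$, the lower Lipschitz bound confines $S$ to a set of diameter at most $\varepsilon\sqrt D/\alpha$. Thus $\tilde S$ lies in a cube of side $\varepsilon(1+\sqrt D/\alpha)$, and
$$I(X;Y)\le D\log(1+\sqrt D/\alpha).\qquad∎$$

### A.7 Proof of Corollary 5.1

The moving averages stay in the compact convex set of first and second moments of laws on the return cube. On this set, $\hat H^{-1}$ has eigenvalues in $[\tau,C]$, so $\mathbf 1^\top\hat H\mathbf 1\ge c$. The map from the state to $(\hat u,\hat\Sigma,\hat H,w)$ is therefore smooth on a neighborhood of the set, and Lipschitz on the set. The bounds for the joint law follow from (W1).

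The portfolio return and the utility each have the form $\Gamma(S_K,r)$, with $\Gamma$ scalar, bounded and Lipschitz. The simulation error for such a quantity is at most
$$C\,W(\rho_K(\hat\mu),\rho_K(\mu))+\int W\big(\Gamma(s,\cdot)_\#\hat\mu,\ \Gamma(s,\cdot)_\#\mu\big)\,\rho_K(\mu)(ds).$$
By (W3) in dimension one, the second term has expectation at most $Cn^{-1/2}$. Each of the stated upper bounds absorbs this term.

Finally, coupling returns as in (1) gives $W(P_{j,k}(\nu),P_{j,k}(\nu'))\le\Lambda W(\nu,\nu')$, with $\Lambda$ independent of $j$ and $k$. Applying the triangle inequality to each decision loss yields
$$\hat{\mathcal L}(\nu)\ge\hat{\mathcal L}(\hat\mu)+\gamma\,W(\nu,\hat\mu).$$
So $\hat\mu$ is the unique minimizer, and an excess loss of at most $\varepsilon$ implies $W(\nu,\hat\mu)\le\varepsilon/\gamma$. The same coupling bounds then give the additional term $C\varepsilon/\gamma$. ∎
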